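# The complexity of continuous-action minimax planning for linear systems with quadratic costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— We consider discounted H∞ control of a known, normalized linear time-invariant plant of dimension d, with one bounded scalar control, one bounded scalar disturbance, and a fixed rational discount factor. The value and a near-optimal action can be found to accuracy ε = 2^(−ℓ) in time 2^O(ℓ·min{d,ℓ}), up to a factor polynomial in the input size. We prove three lower bounds. First, there is a single fixed plant for which planning to ℓ bits of accuracy is PSPACE-complete. Second, satisfiability of N-bit formulas reduces to planning with ℓ = O(√N). Under the Satisfiability Hypothesis of Stearns and Hunt, the exponent ℓ² therefore cannot be lowered to ℓ^(2−δ) when d is unrestricted, although time polynomial in 1/ε suffices without the controller, without feedback, or with a fixed finite disturbance set. Third, with no complexity hypothesis, ε-optimal controllers that are affine on convex regions need 2^Θ(ℓ·min{d,ℓ}) regions in the worst case, for large d and ℓ.**

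***Index Terms*— Optimal control, robust control, game theory, computational complexity**

## I. Introduction

Consider a discrete-time system driven in turn by two opponents, each choosing a bounded scalar, who compete over a discounted sum of rewards. If the actions come from a fixed finite set, optimistic planning finds an ε-optimal decision with computation polynomial in $1/\varepsilon$, whatever the state dimension [8]. For continuous actions, the general rates stated for one agent [9], and by Bogdan, Herzal, Varma and Buşoniu for two [7], are much slower. The error after computation $n$ is of order $\exp(-c\sqrt{\log n})$, so accuracy $\varepsilon=2^{-\ell}$ costs $2^{O(\ell^2)}$. These planners treat the system as a Lipschitz black box, which leaves a basic question open. Is the slow rate caused by ignorance of the model, or by the game itself?

We study this question for the classical example of control under worst-case disturbances, the linear-quadratic H∞ problem [2]. Without input bounds it is solved by a Riccati equation. With bounds, the finite-horizon solution is piecewise affine when the disturbance is penalized heavily enough [16], and scenario trees or parametric programming apply when it is not penalized at all [3], [20]. For the discounted problem, Summers and Goulart [23] compute performance bounds. To our knowledge, no lower bound superpolynomial in $1/\varepsilon$ was known for it, even conditionally, at a fixed discount factor.

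We show that the slow rate is already present in this problem. For every fixed rational discount factor, and plants normalized as in Assumption 1, we prove the following.

- There is one fixed plant for which planning is PSPACE-complete, the only inputs being the state and the accuracy (Theorem 8).
- An $N$-bit satisfiability problem fits into a planning problem with $\ell=O(\sqrt N)$ (Theorem 9). Under the Satisfiability Hypothesis [22], no planner with constants polynomial in the input size attains the rate $\exp(-(\log n)^{1/2+\delta})$ for any $\delta>0$, even when given the model.
- Unconditionally, explicit controllers that are affine on convex regions need $2^{\Theta(\ell\min\{d,\ell\})}$ regions in the worst case, for large $\ell$ and state dimension $d$ (Theorem 11).

The difficulty comes from the combination introduced in [7]. Planning takes time polynomial in $1/\varepsilon$ if there is only one agent, if the disturbance set is fixed and finite, or if the controller has no feedback. It is polynomial even in $\ell$ once the disturbance weight reaches the squared open-loop gain, whereas all three lower bounds hold with the weight within any fixed fraction of that gain.

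Earlier lower bounds in control [6] often put the hard instance into a nonlinear function or an oracle [11], [19]. Hardness is also known for other continuous games, including priced timed games [12], exact games over the reals [17], and stationary points of quadratic min-max problems [5]. Our setting leaves much less room. Discounting makes only $O(\ell)$ scalar moves relevant, time invariance forces all of them to interact in the same way, and the cost is strictly convex in the control. The construction turns the disturbance into a prover that runs a program, and lets the controller challenge it through small bets. We use several known ideas: stacks stored in real numbers [21], computation under exponentially small perturbations [1], alternation and bisection of computations [10], and the storage of $m^2$ bits in $m$ reals [14].

## II. Problem statement and preliminaries

Fix a rational $\gamma\in(0,1)$, on which all constants may depend. A *plant* is a tuple $\Sigma=(A,b,g,Q,R,\theta)$ with $Q\succeq0$ and $R,\theta\ge0$. Its dynamics and rewards are

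$$x_{k+1}=Ax_k+bu_k+gw_k,\qquad \rho(x,u,w)=\theta w^2-Ru^2-x^\top Qx, \tag{1}$$

where $x_k\in\mathbb R^d$ and $u_k,w_k\in[0,1]$. The reward is the negative of the usual H∞ stage cost. As in [7], the controller $u$ maximizes and the disturbance $w$ minimizes:

$$v^*(x_0)=\lim_{H\to\infty}\ \max_{u_0}\min_{w_0}\cdots\max_{u_{H-1}}\min_{w_{H-1}}J_H,\qquad J_H=\sum_{k=0}^{H-1}\gamma^k\rho(x_k,u_k,w_k). \tag{2}$$

Let $q^*(x_0,u)$ be the same limit with $u_0=u$ fixed. Action $u$ is *ε-optimal* at $x_0$ if $q^*(x_0,u)\ge v^*(x_0)-\varepsilon$.

*Assumption 1:* The data are rational. The quantities $\|A\|_\infty$, $\|b\|_\infty$, $\|g\|_\infty$, $\|x_0\|_\infty$, $R$, $\theta$ and $\sum_{i,j}|Q_{ij}|$ are at most 1.

This assumption is in force throughout. It gives $\|x_k\|_\infty\le2k+1$, so $J_H$ converges uniformly in the actions. Hence (2) exists, and any bound on the infinite sum that one agent guarantees by a causal strategy is a bound on $v^*$.

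An instance $I$ is a plant together with a state $x_0$, and $|I|$ is its length in bits. Given $I$ and $\varepsilon=2^{-\ell}$, the *value problem* asks for $v^*(x_0)$ within ε, and the *action problem* asks for an ε-optimal action. Algorithms are deterministic, and time is counted in bit operations.

The squared open-loop gain of the plant is

$$\theta^*=\sup_w\ \frac{\sum_k\gamma^kx_k^\top Qx_k}{\sum_k\gamma^kw_k^2}, \tag{3}$$

where $x_0=0$, $u=0$, and $w$ ranges over the nonzero, finitely supported real sequences.

Both problems can be solved in polynomial space, so an unconditional superpolynomial time bound would separate P from PSPACE. Corollary 10(ii) uses the following hypothesis instead.

*Hypothesis 2 (Satisfiability Hypothesis [22]):* For no $\delta>0$ can satisfiability of CNF formulas of $N$ bits be decided in time $O(2^{N^{1-\delta}})$.

This is weaker than the Exponential Time Hypothesis, and the recently announced refutations of the latter do not contradict it [15], [18].

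## III. Algorithms

We begin with the upper bounds against which our results should be read. They use standard methods.

*Proposition 3:* Both problems can be solved in time $|I|^{O(1)}2^{O(\ell\min\{d,\ell\})}$. They can also be solved in space polynomial in $|I|$ and $\ell$.

*Proof:* Choose $H=O(\ell)$ so that the rewards from step $H$ onwards contribute at most $\varepsilon/8$ in absolute value. The partial derivatives of $J_H$ in the actions are $O(1)$. Restricting all actions to a grid of spacing $2^{-O(\ell)}$ therefore changes the nested value by at most $\varepsilon/8$, also when $u_0$ is held fixed. The resulting tree has $2^{O(\ell^2)}$ leaves, and depth-first search evaluates it in polynomial space. Its value and its best first action solve the two problems.

Alternatively, the truncated values-to-go are $O(H)$-Lipschitz on $\{\|x\|_\infty\le3H+1\}$. Dynamic programming with the states also rounded to a grid of spacing $2^{-O(\ell)}$ adds an error of at most $\varepsilon/8$ and uses $2^{O(d\ell)}$ points. ∎

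*Proposition 4:* In any dimension, both problems can be solved in time polynomial in $|I|$ and $1/\varepsilon$ in each of these cases:

(i) $b=0$;

(ii) the game is changed so that all controls are chosen before any disturbance;

(iii) the disturbance is restricted to a fixed finite set of rationals, or $\theta=0$.

If $\theta\ge\theta^*$, in particular if $g=0$, the time is polynomial in $|I|$ and $\ell$.

*Proof:* Truncate at $H=O(\ell)$ as before.

(i) The control $u=0$ is optimal, and a quadratic must be minimized over $[0,1]^H$. A minimizer on a face of least dimension is the unique stationary point on the affine hull of that face. It suffices to solve a linear system for each of the $3^H$ faces.

(ii) The function $\boldsymbol u\mapsto\min_{\boldsymbol w}J_H$ is concave, and the method of (i) gives its value and a supergradient. The ellipsoid method [13] maximizes such a function over a cube with a number of evaluations polynomial in the dimension and in $\ell$.

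(iii) As in [20], assign a control variable to each of the $2^{O(H)}$ disturbance histories. The least payoff over all scenarios is concave in these variables, so the ellipsoid method applies again. If $\theta=0$, backward induction shows that every value-to-go is concave in the state. The disturbance may then be restricted to $\{0,1\}$.

Finally, if $\theta\ge\theta^*$, then $J_H$ is concave in $\boldsymbol u$ and convex in $\boldsymbol w$. The nested value lies between $\max_{\boldsymbol u}\min_{\boldsymbol w}J_H$ and $\min_{\boldsymbol w}\max_{\boldsymbol u}J_H$, which coincide by the minimax theorem. Proceed as in (ii), now with a convex inner problem. ∎

We proved Proposition 3 directly because the guarantee for the MOPC planner, Theorem 4 of [7], does not hold as stated. Its proof moves the choice of a subinterval ahead of earlier moves of the opponent. For a counterexample, let MOPC split intervals into $M$ pieces, and let the total reward be $c\,(w_0-u_0/2-3/(4M))^2$ with $c>0$, so that $v^*=0$. MOPC splits $u_0$ first and $w_0$ second. Let the maximizer take $u_0\in[0,1/M]$. Whichever piece of $w_0$ follows, one of the endpoints $u_0\in\{0,1/M\}$ earns at least $c/(16M^2)$ on that whole piece, and the maximizer can retain this endpoint in all later splits. The upper bound at the root thus never falls below $c/(16M^2)$. The intervals of the selected leaves contain this bound and shrink to zero length with depth, so they eventually exclude $v^*$.

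## IV. Hardness of planning

We first show that a plant can simulate a game played on real registers, and then write programs for that game.

Fix $\eta\in(0,1)$. A *delay-line plant* is a plant with $Q\succ0$, $R>0$ and $\theta\ge(1-\eta)\theta^*$, whose state consists of the last control, finitely many past disturbances, and a cyclically shifted unit vector. Its dynamics are nonexpansive and leave $[0,1]^d$ invariant. After rescaling the rewards and splitting each step in two, it therefore belongs to the Lipschitz class of [7].

*Definition 5:* A *register game* has finitely many modes, $p$ real registers, and a finite set $E$ of transitions between modes. Each transition $e$ carries a bit $\beta(e)$ and an instruction for every register $j$. The instruction is either *free* or an assignment

$$a_{t,j}=\lambda a+\mu,\qquad \lambda,\mu\in\mathbb Q,\quad|\lambda|\le3,\quad|\mu|\le2, \tag{4}$$

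where $a$ is a designated entry of the register vector $a_{t-1}$ or $a_{t-m}$. There is an initial mode and an accepting mode. The accepting mode has a loop with each bit, and is reached from the initial mode by a transition with bit 0, called the *exit*. Transitions into it set all registers to 0.

The delay $m\ge1$ and the initial contents $a_{-m},\dots,a_{-1}\in[0,1]^p$ are parameters. In round $t=0,1,\dots$, a *challenger* announces a bit. A *prover* then selects a transition with that bit out of the current mode, and values in $[0,1]$ for its free registers. The *prover wins* if it has a strategy to play forever with all registers in $[0,1]$. The *challenger wins in $T$ rounds* if it has a strategy against which the prover cannot complete $T$ rounds with all registers in $[-1/4,5/4]$.

*Lemma 6:* For every register game there is a constant $C$ with the following property. For each $m$ there are a delay-line plant $\Sigma_m$ of dimension at most $Cm$, a number $\nu>0$, an affine map from initial contents to states $x_0$, and an offset $v_0(x_0)$. All are computable in time polynomial in $m$ and the length of the contents. For every $T$ and $0<\varepsilon\le2^{-C(T+m)}$:

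(i) If the prover wins, then $v^*(x_0)=v_0(x_0)$, and every ε-optimal action satisfies $|u-\frac12|\le\nu\varepsilon$.

(ii) If the challenger wins in $T$ rounds, then $v^*(x_0)\ge v_0(x_0)+3\varepsilon$, and every ε-optimal action satisfies $|u-\frac12|\ge2\nu\varepsilon$.

*Proof:* Implied constants may depend on the game, γ and η, but not on $m$ or $T$.

*Step 1: a quadratic penalty for illegal moves.* Describe round $t$ by the following nonnegative variables: a bit $z_t$, transition indicators $\sigma_{t,e}$, registers $a_t$, complements $\bar a_t$, copies $\hat\sigma_t,\hat a_t,\check a_t$, and slacks $\chi^\pm_{t,e,j}$. Add an unreachable transition into the initial mode, and let $\sigma_{-1}$ be its indicator. For each assignment (4), let $f_{t,e,j}=a_{t,j}-\lambda a-\mu$, where $a$ is read from $\hat a_t$ in place of $a_{t-1}$ and from $\check a_t$ in place of $a_{t-m}$. With Euclidean norms, define

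$$\begin{aligned}\pi_t={}&\|\hat\sigma_t-\sigma_{t-1}\|^2+\|\hat a_t-a_{t-1}\|^2+\|\check a_t-a_{t-m}\|^2+\|a_t+\bar a_t-\mathbf 1\|^2\\&+\Big(\sum_e\sigma_{t,e}-1\Big)^2+\sum_{e\ne e'}\sigma_{t,e}\sigma_{t,e'}\\&+\Big(z_t-\sum_e\beta(e)\sigma_{t,e}\Big)^2+\sum_{e\text{ cannot follow }e'}\hat\sigma_{t,e'}\sigma_{t,e}\\&+\sum_{e,j}\Big[(f_{t,e,j}-6\chi^+_{t,e,j}+6\chi^-_{t,e,j})^2+\sigma_{t,e}(\chi^+_{t,e,j}+\chi^-_{t,e,j})\Big],\end{aligned} \tag{5}$$

where the last sum runs over the assignments. Every term is nonnegative. A legal play with registers in $[0,1]$ has an *exact encoding*, with all variables in $[0,1]$ and all $\pi_t=0$. Indeed $|f|\le6$, so we can take $\chi^\pm=\max\{\pm f,0\}/6$.

Conversely, *decode* round $t$ by taking a transition $e_t$ with the largest $\sigma_{t,e}$, and the free values $\min\{a_{t,j},1\}$. Let $\zeta=c\,3^{-T}$ for a small constant $c>0$. Suppose that $\pi_t\le\zeta^2$ in an initial segment of at most $T$ rounds.

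By the second line of (5), $\sigma_{t,e_t}\ge1/(2|E|)$. The other indicators are then $O(\zeta^2)$, and $\sigma_{t,e_t}=1+O(\zeta)$. The first and third lines show that $e_t$ can follow $e_{t-1}$ and that $z_t=\beta(e_t)+O(\zeta)$. By the last line the slacks of $e_t$ are $O(\zeta^2)$, so its assignments hold up to $O(\zeta)$.

Let $\mathrm{err}_t$ be the largest difference, up to round $t$, between the variables $a$ and the registers obtained by executing the decoded moves exactly. Then $\mathrm{err}_{-1}=0$ and $\mathrm{err}_t\le3\,\mathrm{err}_{t-1}+O(\zeta)$, so $\mathrm{err}_t=O(c)$. Also $0\le a_{t,j}\le1+\zeta$. For small $c$, the decoded moves therefore form a play whose registers stay in $[-1/4,5/4]$.

*Step 2: equalizing the squares.* Let $r$ be twice the number of variables in a round, and set

$$P=2^{r+1},\qquad\Gamma=\gamma^P,\qquad\omega=\gamma^{P/2}.$$

For a variable $y$ and $t\ge0$, the coefficient of $y_t^2$ in $\sum_{s\ge0}\Gamma^s\pi_s$ is $\Gamma^tD_y$, where $D_y=O(1)$ does not depend on $t$. Fix an integer constant $D\ge1+\max_yD_y/4$. Replace each $y_t$ by the mean of two nonnegative variables $y'_t,y''_t$, and add $(D-D_y/4)(y'_t-y''_t)^2$ to $\pi_t$. Call the result $\tilde\pi_t$, and let $\Pi=\sum_{t\ge0}\Gamma^t\tilde\pi_t$.

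Exact encodings, with $y'=y''$, still have zero penalty. If $\tilde\pi_t\le\zeta^2$, then $\pi_t\le\zeta^2$ and, for small $c$,

$$|z'_t-\beta(e_t)|\le1/4. \tag{6}$$

Number the new variables $y_{t,1},\dots,y_{t,r}$, with $y_{t,1}=z'_t$. The sum Π has two properties:

(a) every $y_{t,i}^2$ with $t\ge0$ has coefficient $\Gamma^tD$;

(b) no product $y_{t,i}y_{s,i}$ with $s\ne t$ occurs.

Property (b) holds because different rounds interact only through the copies.

*Step 3: one scalar input with time-invariant interactions.* Let $\alpha_i=2^i-2$. The differences $\alpha_i-\alpha_j$ with $i\ne j$ are distinct and smaller than $P/2$ in absolute value. They are thus distinct and nonzero modulo $P$, that is, the $\alpha_i$ form a Sidon set. Call the times $tP+\alpha_i$ *active* and all other times *idle*. Identify

$$w_{tP+\alpha_i}=\gamma^{(P-\alpha_i)/2}\,y_{t,i}. \tag{7}$$

The factors are rational and at most 1. Every disturbance sequence thus gives nonnegative variables, and every exact encoding gives admissible disturbances. At negative times, use (7) for the initial contents and $\sigma_{-1}$, with $y'=y''$, and set all other $w_k$ to zero.

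Collect each monomial of Π at the time of its latest factor. With $L=(m+1)P$, we claim that

$$\Pi=\Pi_0+\sum_{k\ge0\text{ active}}\gamma^kw_k\Big(c_k+\sum_{0\le h<L,\ k-h\text{ active}}\tau_hw_{k-h}\Big), \tag{8}$$

where $\Pi_0$ is independent of the actions, $c_k$ is $P$-periodic, and $\tau_h$ does not depend on $k$.

All coefficients are $P$-periodic in $k$, because every round has the same penalty. If $P\nmid h$, then at most one residue of $k$ makes both $k$ and $k-h$ active. This residue defines $\tau_h$, and we put $\tau_h=0$ if there is none. If $h$ is a positive multiple of $P$, then $\tau_h=0$ by (b). Finally, (a) and (7) give $\tau_0=D/\Gamma$ at every active time. This proves (8). Only $O(1)$ of the $\tau_h$ are nonzero, and all coefficients are $O(1)$.

At idle times set $c_k=2\sum_h|\tau_h|$, and now sum over all times:

$$W=\Pi_0+\sum_{k\ge0}\gamma^kw_k\Big(c_k+\sum_{0\le h<L}\tau_hw_{k-h}\Big).$$

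Each new nonzero product contains an idle $w_j$ with $0\le j\le k$, and is at least $-|\tau_h|\gamma^jw_j$. For each $j$ these losses total at most $c_j\gamma^jw_j$. Hence

$$W\ge\Pi\ge0,\qquad\text{and }W=\Pi\text{ if all idle disturbances are zero.} \tag{9}$$

*Step 4: the controller as challenger.* Let $(\bar u_k,\bar w_k)=(1/2,\omega/2)$ if $P\mid k$, and $(0,0)$ otherwise. Consider the payoff

$$J=W+\sum_{k\ge0}\gamma^k\phi_k,\qquad\phi_k=-(u_k-\bar u_k)(w_k-\bar w_k)-(u_k-\bar u_k)^2. \tag{10}$$

If $P\nmid k$, then $\phi_k\le0$, with equality for $u_k=0$. At $k=tP$, call $\xi_t=u_k-1/2$ the *stake*. Then

$$\phi_{tP}=-\omega\xi_t(z'_t-1/2)-\xi_t^2.$$

The disturbance sees the stake before choosing any variable of round $t$.

Suppose that the prover wins. The disturbance reads $\xi_t\ge0$ as bit 1 and $\xi_t<0$ as bit 0. It plays the exact encoding of the winning strategy, with zero at idle times. Then $W=0$, every $\phi_k\le0$, and $J\le-\omega|\xi_0|/2$. The controller secures $J\ge0$ with $u=\bar u$, so the value of $J$ is 0.

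Whoever wins, the disturbance can take the exit in round 0 and follow the signs afterwards. This guarantees $J\le\omega|\xi_0|/2$.

Now suppose that the challenger wins in $T$ rounds. The controller uses a version of the gambler's doubling strategy. Set

$$G=1+32/\omega,\qquad\psi_t=\Gamma^T\zeta^2G^{t-T},\qquad\text{so that}\qquad2\sum_{0\le s<t}\psi_s\le\omega\psi_t/16.$$

Call a round *honest* if $\tilde\pi_t\le\zeta^2$ and $\beta(e_t)$ is the announced bit. While all earlier rounds are honest, the controller computes the challenger's next bit from the decoded play. It stakes $\xi_t=\psi_t\Gamma^{-t}$ to announce 1, and the negative of this to announce 0. After the first dishonest round, and whenever $P\nmid k$, it plays $\bar u_k$.

By Step 1, the first dishonest round $t$ satisfies $t<T$. For small $c$, all stakes have $|\xi_s|\le\zeta^2\le\omega/8$. Since $|w_{sP}-\omega/2|\le1$, we have $\Gamma^s\phi_{sP}\ge-2\psi_s$ for $s\le t$. There are two cases.

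- If $\tilde\pi_t>\zeta^2$, then $W\ge\psi_T$ by (9). Hence $J\ge\psi_T-\omega\psi_T/16$.
- Otherwise the bit is wrong. By (6), $\phi_{tP}\ge\omega|\xi_t|/4-\xi_t^2\ge\omega|\xi_t|/8$. Hence $J\ge\omega\psi_t/8-\omega\psi_t/16$.

In both cases

$$J\ge\Delta:=\omega\psi_0/16\ge2^{-O(T+1)}. \tag{11}$$

*Step 5: realization as an H∞ problem.* Let $x_{k+1}$ consist of $u_k$, the disturbances $w_k,\dots,w_{k-L+1}$, and the unit vector in $\mathbb R^P$ that marks $k\bmod P$. This state obeys (1), and $d=1+L+P=O(m)$. With $u_{-1}=0$, the state $x_0$ is affine in the initial contents.

Write $x=(x^u,x')$, where $x^u$ is the stored control. The periodic linear and constant terms of (10) can be written as products with entries of the unit vector. Thus $J=\Pi_0+\sum_k\gamma^kF(x_{k+1})$ for a single quadratic form $F$. Its coefficient of $(x^u)^2$ is $-1$, and the absolute values of its coefficients sum to at most a constant $\Lambda_0$. Define

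$$\gamma\,x^\top Qx=-F(x)-\tfrac12(x^u)^2+\Lambda\|x'\|^2,\qquad R=\tfrac12,\qquad\theta=\Lambda S,\qquad S=\sum_{0\le h<L}\gamma^h.$$

The first expression is at least $\frac12(x^u)^2-\Lambda_0|x^u|\|x'\|+(\Lambda-\Lambda_0)\|x'\|^2$, so $Q\succ0$ for a large integer constant Λ.

Up to terms independent of the actions, $\sum_k\gamma^k\|x'_{k+1}\|^2$ equals $S\sum_k\gamma^kw_k^2$. It follows that $\sum_k\gamma^k\rho(x_k,u_k,w_k)$ equals $J$ plus an offset, which consists of explicit finite and geometric sums. For $x_0=0$ and $u=0$, the same identity holds exactly and gives $\theta^*\le(\Lambda+\Lambda_0)S$. Taking $\Lambda\ge\Lambda_0/\eta$ ensures $\theta\ge(1-\eta)\theta^*$.

Finally, divide $Q,R,\theta$ by an integer $Z=O(m)$ to meet Assumption 1. Let $v_0$ be the scaled offset, and put $\nu=2Z/\omega$. By (11), $\Delta/Z\ge3\varepsilon$ if $C$ is large. In case (i), Step 4 gives $v^*=v_0$ and $q^*(x_0,u)\le v_0-|u-\frac12|/\nu$. In case (ii), it gives $v^*\ge v_0+3\varepsilon$ and $q^*(x_0,u)\le v_0+|u-\frac12|/\nu$. Both claims follow. ∎

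Each round thus costs only a constant number of bits of accuracy, although the prover may write a long number in it. To make use of this, give a bit string $s$ the *code* $[s]=\sum_i2s_i3^{-i}$. *Pushing* a bit $s_0$ is the assignment $a\mapsto(a+2s_0)/3$, and *popping* it is $a\mapsto3a-2s_0$. When a program pops, the prover chooses the bit and the next mode remembers it.

*Lemma 7:* For every real $y$ and every $j$, at most one string of length $j$ can be popped from $y$ with a result in $[-1/4,5/4]$. If $y=[s]$, this string consists of the first $j$ bits of $s$ padded with zeros, and all intermediate results lie in $[0,1]$.

*Proof:* Popping $s'$ leaves $3^j(y-[s'])$. The numbers $3^j[s']$ are distinct even integers, and the interval has length $3/2$. Popping a prefix of $s$ leaves the code of the remaining bits. ∎

A register therefore acts as a stack about which the prover cannot lie, and two stacks act as a tape. Register games can thus run multitape Turing machines, with $O(1)$ rounds per step. Existential choices are made by the prover, and universal choices by the challenger's bit. All other transitions are offered with both bits, and rejecting modes have no transitions. Every program below starts with the bit-1 transition out of the initial mode, which the challenger can force.

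*Theorem 8:* There is a fixed delay-line plant for which the value and action problems are PSPACE-hard, with only $x_0$ and $\ell$ (in unary) as inputs. Both are solvable in polynomial space.

*Proof:* PSPACE equals alternating polynomial time [10]. Take an alternating machine that decides a PSPACE-complete language and halts in polynomial time on every branch. Run it as a register game with $m=1$, with its input coded in the initial content of a stack. If the machine accepts, the prover wins. Otherwise the challenger wins in polynomially many rounds. By Lemma 6, a solution of either problem for $\Sigma_1$, with polynomial $\ell$, distinguishes the two cases. The space bound is in Proposition 3. ∎

Unless P = PSPACE, no planner therefore reaches error $\exp(-n^c)$ with $c>0$ on this plant, even if its time may be $n$ times a polynomial in the length of the state. Next we use the delay to store many long numbers at once.

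*Theorem 9:* There are an integer constant $C\ge2$ and delay-line plants $\Sigma_m$ of dimension at most $Cm$ with the following property. Given a CNF formula of $N$ bits and $1\le m\le N$, one can compute $\Sigma_m$ and a state $x_0$ in polynomial time. Satisfiability can then be decided in polynomial time from any solution of either the value or the action problem with

$$\ell=C\big(m+\lceil N/m\rceil\big).$$

*Proof:* Identify each variable with the position of its first occurrence, so that an assignment is a string of $N$ bits. An assignment can be checked in logarithmic space. We thus have a deterministic verifier with configurations of $O(\log N)$ bits, each step of which reads one bit of the formula or of the assignment. The address of that bit, and the next configuration given the bit, are computable in time $\log^{O(1)}N$. Let halting and malformed configurations repeat forever. For some $h=O(\log N)$, the verifier is in a designated accepting configuration after $2^h$ steps exactly when the assignment is satisfying.

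Let $B=\lceil N/m\rceil$, and cut both strings into $m$ words of $B$ bits, with padding. A register *circulates* when it executes $a_{t,j}=a_{t-m,j}$, and it then stores $m$ numbers. We use three such registers. For $i=1,\dots,m$, their initial contents at time $-i$ are the code of a fixed-length binary label $i$, the code of the $i$th formula word, and zero. The third register will hold the assignment. The tapes initially hold $N,m,B,h$ and the initial and accepting configurations. The program has four phases.

1. For as many rounds as the prover wishes, the assignment register is free. Afterwards it circulates. The other two registers circulate throughout.
2. The current claim is that the initial configuration leads to the accepting one in $2^h$ steps. Repeat $h$ times: the prover names the middle configuration, and the challenger selects one half as the new claim.
3. The claim now concerns one step. Compute which string it reads, the word $i$, and the position $j\le B$. In a round of the prover's choice, copy the passing label and the passing word of that string into two stacks.
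4. Reject unless the label is $i$. Pop $j$ bits from the word, and accept exactly when the last of them gives the claimed step.

Counting down from $j$ in binary takes $O(j+\log N)$ steps in total. A prover that does not stall therefore needs at most

$$T_0=O(m+B+\log^{O(1)}N)=O(m+B)$$

rounds, where we used $m+B\ge\sqrt N$. To prevent stalling, a further register starts at $2^{-T_0}$ and doubles in every round until acceptance. The modes and transitions do not depend on the formula or on $m$.

If the formula is satisfiable, the prover enters the codes of a satisfying assignment, answers truthfully, and wins.

Suppose that it is unsatisfiable. After phase 1, each label $i$ travels with a fixed number $y_i$, which need not be a code. Define bit $j$ of assignment word $i$ to be the last bit of the string of length $j$ that can be popped from $y_i$ as in Lemma 7, or 0 if there is none. The initial claim is false for this assignment. The challenger always selects a false half, so the final claim is false too. By Lemma 7, a prover whose registers stay in $[-1/4,5/4]$ can only produce the true label and the true bit, and cannot reach acceptance. The doubling register leaves this interval after $T_0+1$ rounds. Hence the challenger wins in $T_0+1$ rounds.

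Lemma 6, with its constant enlarged, completes the proof. ∎

*Corollary 10:* The following hold for each of the two problems, even for delay-line plants.

(i) An algorithm polynomial in $|I|$ and $1/\varepsilon$ would decide satisfiability of $N$-bit CNF formulas in time $2^{O(\sqrt N)}$.

(ii) Assume Hypothesis 2, and fix a rational $\alpha\in[0,1]$ and $\delta\in(0,1)$. No algorithm solves all instances with $d\le2C\ell^\alpha$ in time $|I|^{O(1)}2^{O(\ell^{1+\alpha-\delta})}$.

*Proof:* Take $m=\lceil N^{\alpha/(1+\alpha)}\rceil$ in Theorem 9. Then $N^{1/(1+\alpha)}\le\ell=O(N^{1/(1+\alpha)})$, and $d\le2C\ell^\alpha$. The case $\alpha=1$ gives (i). An algorithm as in (ii) would decide satisfiability in time $2^{O(N^{1-\delta/(1+\alpha)})}$. ∎

Proposition 3 solves the instances in (ii) with exponent $O(\ell^{1+\alpha})$. Under Hypothesis 2, gridding the states or the actions thus achieves the best power of $\ell$ in every one of these regimes. For $\alpha=1$, the corollary excludes an error of $\exp(-(\log n)^{1/2+\delta})$ in time $n|I|^{O(1)}$, for every $\delta>0$.

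## V. Application to explicit controllers

An alternative to online planning is to store the control law [3], [4], [16]. An *explicit ε-controller* is a partition of $[-1,1]^d$ into convex regions, together with an affine law on each region whose action is ε-optimal at every state of that region.

Without a disturbance and with $R>0$, the truncated problem has an optimal law with at most $3^H$ regions, one for each set of active constraints [4]. This is polynomial in $1/\varepsilon$ in any dimension. With a disturbance, we can determine the worst case without any complexity hypothesis.

*Theorem 11:* There are constants $c_1,c_2,c_3>0$ such that the following hold for all $d,\ell\ge c_3$ and $\varepsilon=2^{-\ell}$.

(i) Every plant of dimension at most $d$ has an explicit ε-controller with at most $2^{c_2\ell\min\{d,\ell\}}$ regions.

(ii) For some delay-line plant of dimension at most $d$, every explicit ε-controller has at least $2^{c_1\ell\min\{d,\ell\}}$ regions. For given $d$, one plant serves for all $\ell\ge d$.

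*Proof:* (i) Take $H$ as in Proposition 3, and collect the actions in $\boldsymbol z\in[0,1]^{2H}$. The only term of $J_H$ that involves both the state and the actions is $\boldsymbol z^\top Kx_0$, for a matrix with $\|K\|_\infty=O(1)$. Partition the states so that each entry of $Kx_0$ varies by at most $\varepsilon/(16H)$ on a region. Gridding $x_0$ does this with $2^{O(d\ell)}$ convex regions, and gridding $Kx_0$ does it with $2^{O(\ell^2)}$. On each region, use the first action that is optimal for $J_H$ at one of its points. The variation of $Kx_0$ costs at most $\varepsilon/4$, and so does the truncation.

(ii) Consider a register game in which one circulating register stores $m$ numbers. After round 0, the game waits until the challenger announces 1. The passing number is then copied to a stack, from which the prover must pop a bit in every later round. If all stored numbers are codes, the prover wins.

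Let $\mathcal X$ be the set of states, given by Lemma 6, for which every stored number has the form

$$[s_1\,011\ s_2\,011\ \cdots\ s_B\,011],\qquad s_1,\dots,s_B\in\{0,1\},$$

and all other contents are zero. There are $2^{mB}$ choices of such contents.

Take the midpoint of two different choices. One of its stored numbers is the mean of two codes that first differ at some position $j\le4B$. Popping their common prefix leaves a number in $[0,1]$, so by Lemma 7 the prover must pop this prefix. The next pop leaves $\tau+1$ or $\tau-1$, where τ is the mean of two codes beginning with 011. Since $\tau\in[8/27,1/3]$, both results lie outside $[-1/4,5/4]$. At the midpoint, the challenger therefore wins in $T=m+4B+1$ rounds by selecting this number.

With $C$ from Lemma 6, choose

$$m=\lfloor\min\{d,\ell\}/(4C)\rfloor,\qquad B=\lfloor\ell/(10C)\rfloor.$$

For large $c_3$, both are positive, $Cm\le d$, and $C(T+m)\le\ell$.

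Suppose that the states of two different choices lie in one region. By Lemma 6(i), the law satisfies $|u-\frac12|\le\nu\varepsilon$ at both. The region is convex and the law is affine, so the same holds at their midpoint. Since states are affine in the contents, this contradicts Lemma 6(ii). Covering $\mathcal X$ thus requires at least $2^{mB}$ regions. The plant depends only on $m$, which is constant for $\ell\ge d$. ∎

## VI. Conclusions and Future Work

Discounted H∞ control with two bounded scalar inputs can simulate alternating computation, at a constant number of bits of accuracy per step. This gives a fixed plant with PSPACE-complete planning, and determines the worst-case size of explicit controllers up to a constant in the exponent. Under the Satisfiability Hypothesis, it also shows that the power $1/2$ in the rate $\exp(-c\sqrt{\log n})$ is the best possible for continuous-action minimax planning in unrestricted dimension.

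Several questions remain. The time bounds leave a gap between $\ell^{2-\delta}$ and $\ell^2$ in the exponent. Our constants are very large, so the results say nothing about plants with a handful of states, and the smallest hard dimension is unknown. Finally, our plants contain a marginally stable counter, and it would be useful to know whether a fixed asymptotically stable plant can also be PSPACE-hard.
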